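# Data-Dependent Weights in Extrapolated Regularization for Generalized Inverses

Claude

*Autonomous unpublished manuscript*

The Richardson extrapolate of $k+1$ Tikhonov approximations to $T^\dagger b$ is compared with the best linear combination of the same approximations, for fixed exact data $b$, as the regularization parameter tends to zero. The case in which $T^\dagger b$ is a sum of at most $k+1$ eigenvectors of $T^*T$ is excluded. With two or three approximations, the quotient of the best error by Richardson's error never tends to zero. With four or more it can, and the operators for which this happens are characterized by their spectra. The degree of smoothness of the data which rules out such acceleration is determined, and a sharp converse theorem for the best combination is proved.

## 1. Introduction

Let $T$ be a bounded linear operator from a Hilbert space $H_1$ into a Hilbert space $H_2$, with Moore–Penrose inverse $T^\dagger$, and let $\tilde T$ be the restriction of $T^*T$ to $N(T)^\perp$. For $b\in\mathscr D(T^\dagger)=R(T)+R(T)^\perp$, the vector $u=T^\dagger b$ is the limit as $\beta\to0$ of the Tikhonov approximations

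$$u(\beta)=(T^*T+\beta I)^{-1}T^*b .$$

Fix an integer $k\ge1$ and distinct numbers $\gamma_0,\dots,\gamma_k\in(0,1]$, and put $\beta_i=\gamma_i\beta$. Groetsch and King [6] proposed to combine the vectors $u(\beta_i)$ with Richardson's weights, which are determined by

$$\sum_{i=0}^k a_i^{(k)}=1,\qquad \sum_{i=0}^k a_i^{(k)}\beta_i^{\,j}=0,\quad 1\le j\le k. \tag{1.1}$$

They showed that the error

$$e_k(\beta)=\Big\|u-\sum_{i=0}^k a_i^{(k)}u(\beta_i)\Big\|$$

is $O(\beta^{k+1})$ if $R(T)$ is closed, and is $O(\beta^k)$ if $u\in R(\tilde T^k)$.

The weights (1.1) are designed to cancel terms in an expansion of $u(\beta)$ in powers of $\beta$. For rough data there is no such expansion, and one may ask whether weights fitted to the particular $b$ would do essentially better. We therefore put

$$d_k(\beta)=\min_{a_0,\dots,a_k}\Big\|u-\sum_{i=0}^k a_iu(\beta_i)\Big\|,\qquad \rho_k(\beta)=\frac{d_k(\beta)}{e_k(\beta)}\le 1. \tag{1.2}$$

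When $b\in R(T)$ the minimizing weights can be computed without knowing $u$, because $\langle u,u(\beta)\rangle=\beta^{-1}\langle b,b-Tu(\beta)\rangle$. This is an instance of the dual least squares method (see [5]).

If $u$ is a sum of at most $k+1$ eigenvectors of $T^*T$, then $d_k$ vanishes identically. We call all other $b\in\mathscr D(T^\dagger)$ *nondegenerate*. A nondegenerate $b$ is *accelerable* if $\rho_k(\beta)\to0$ as $\beta\to0$. Our question is whether accelerable data exist.

The answer changes between $k=2$ and $k=3$. For $k\le2$ no operator has accelerable data. In general, $T$ has accelerable data if and only if the spectrum of $T^*T$ contains a sequence $\lambda_j$, decreasing strictly to zero, such that

$$\frac{\lambda_j^{\,k+1}}{\lambda_{j+1}\lambda_j\lambda_{j-1}\cdots\lambda_{j-k+1}}\longrightarrow0 \tag{1.3}$$

(Theorem 3.1). For $k\ge3$ this includes the backward heat equation. We also prove the following for nondegenerate data.

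* If $u\in R(\tilde T^k)$, as in [6, Theorem 3.3], but $u\notin R(\tilde T^{k+1})$, then $\rho_k\to1$ (Theorem 2.1).
* If $k\ge3$ and $u\in R(\tilde T^{k-2})$, then $b$ is not accelerable. The exponent $k-2$ cannot be lowered (Theorems 3.2 and 3.3).
* If $k=1$, $1<\gamma_0/\gamma_1\le13$ and $u\notin R(\tilde T^2)$, then $\limsup\rho_1\ge\sqrt3/2$. No larger constant is valid for all these ratios (Theorem 3.4).
* A rate $d_k=O(\beta^\alpha)$ implies the same rate for $e_k$ if $\alpha\ge k$. If $0<\alpha<k$ it implies $e_k=o(\beta^{\alpha/(k+1-\alpha)})$, and this is best possible for every operator with nonclosed range (Theorems 4.1 and 4.2).

Extrapolation with fixed weights has been studied further in [1], [7] and [9], and its error operator is that of the nonstationary iteration in [8]. Weights depending on the data occur in the rational extrapolation of Brezinski, Redivo-Zaglia, Rodriguez and Seatzu [2] and in the aggregation method of Chen, Pereverzyev and Xu [3]. Kindermann and Zellinger [11] describe aggregation as a rational Krylov method and note that its least residual is at most that of iterated regularization. Its regularizing properties are studied in [10].

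We know of no earlier determination of when data-dependent weights improve the order of the error at an individual $b$. Neubauer's converse theorems [12] concern a filter which does not depend on the data. The negative results of Delahaye and Germain-Bonne [4] exclude one algorithm which accelerates a whole class of sequences, whereas the weights in (1.2) may be chosen separately for each $b$. Throughout, the data are exact, and we make no assertion about rates in terms of a noise level.

## 2. Operators with Closed Range and Smooth Data

We begin with three lemmas valid for any range. Write $n=k+1$, and drop the subscript $k$ from $e,d,\rho$ when no confusion can arise. Let $A=\tilde T^{-1}$, a positive self-adjoint operator in $N(T)^\perp$, which is bounded exactly when $R(T)$ is closed. Let $\mu$ be the spectral measure of $A$ associated with $u$. It is a finite measure on $(0,\infty)$, and

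$$u(\beta)=(I+\beta A)^{-1}u. \tag{2.1}$$

We have $u\in R(\tilde T^\nu)$ if and only if $y^\nu\in L^2(\mu)$. The vector $b$ is nondegenerate if and only if the support of $\mu$ has more than $n$ points, and we assume this from now on.

For polynomials $p$ of degree at most $n$, put

$$w_\beta(y)=\prod_{i=0}^k(1+\beta_iy)^{-1},\qquad \|p\|_\beta^2=\int |p|^2w_\beta^2\,d\mu .$$

Let $[p]$ be the largest modulus of a coefficient of $p$. Choose $Y_0$ so that $(0,Y_0)$ contains more than $n$ points of the support. By equivalence of norms in finite dimensions, there is a constant $K$ such that

$$[p]\le K\Big(\int_{(0,Y_0)}|p|^2d\mu\Big)^{1/2}\quad\text{and}\quad [p]\le K\|p\|_\beta\quad(0<\beta\le1). \tag{2.2}$$

The first lemma restates [6, Lemma 2.1] and the representation in [11, Proposition 2] in the variable $y$.

**LEMMA 2.1.** *Let $q_\beta$ minimize $\|q\|_\beta$ among monic polynomials of degree $n$. Then all zeros of $q_\beta$ are positive, and*

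$$e(\beta)=\beta_0\cdots\beta_k\,\|y^n\|_\beta,\qquad d(\beta)=\beta_0\cdots\beta_k\,\|q_\beta\|_\beta. \tag{2.3}$$

*Proof.* By (2.1), $u-\sum a_iu(\beta_i)=r(A)u$, where $r(y)=1-\sum a_i(1+\beta_iy)^{-1}$. By partial fractions, these functions $r$ are exactly the functions $\beta_0\cdots\beta_k\,q\,w_\beta$ with $q$ monic of degree $n$. The conditions (1.1) say that $r$ has a zero of order $n$ at the origin, that is, $q=y^n$. This gives (2.3). The minimizer is real and orthogonal in $L^2(w_\beta^2\mu)$ to all polynomials of lower degree, so it changes sign $n$ times in $(0,\infty)$. ∎

Since $\beta_i/(1+\beta_iy)$ increases with $\beta_i$, the minimum in (1.2) cannot decrease when the parameters increase. Hence every lower bound for $d(\beta)$ below also applies to any $k+1$ parameters which are at least $\beta$, however they are selected.

**LEMMA 2.2.** *Suppose $t_m\to0$, $\deg p_m\le n$, and $\|p_m\|_{t_m}$ is bounded. Then along a subsequence $p_m$ converges coefficientwise to a polynomial $p\in L^2(\mu)$, and $p_mw_{t_m}\to p$ weakly in $L^2(\mu)$. If $y^l\notin L^2(\mu)$, then $\deg p<l$.*

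*Proof.* The coefficients are bounded by (2.2). Along a subsequence, $p_mw_{t_m}$ therefore converges pointwise to a polynomial $p$. A bounded, pointwise convergent sequence in $L^2(\mu)$ has its limit in $L^2(\mu)$ and converges weakly to it. Finally, if $\deg p\ge l$, then $y^l=O(|p(y)|)$ at infinity, so that $y^l\in L^2(\mu)$. ∎

**LEMMA 2.3.** *Suppose $1\le l\le n$, $y^{l-1}\in L^2(\mu)$ and $y^l\notin L^2(\mu)$. Then, as $\beta\to0$,*

$$\|q_\beta\|_\beta\sim\min\{\|q\|_\beta:\ q\text{ monic of degree }n\text{ and divisible by }y^l\}.$$

*Proof.* Let $\tau(\beta)$ be the supremum of $|\int p\tilde p\,w_\beta^2d\mu|$ over real polynomials $p\in\operatorname{span}\{y^l,\dots,y^n\}$ and $\tilde p\in\operatorname{span}\{1,\dots,y^{l-1}\}$ with $\|p\|_\beta=\|\tilde p\|_\beta=1$.

Take any sequence of such pairs with $\beta\to0$. Along a subsequence, $pw_\beta$ converges weakly to a polynomial which is divisible by $y^l$ and has degree less than $l$, hence to zero. Along a further subsequence, $\tilde pw_\beta$ converges strongly, by (2.2) and dominated convergence. Thus $\tau(\beta)\to0$.

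Now write $q_\beta=p+\tilde p$ with $p$ and $\tilde p$ in the two spans. Then $p$ is monic of degree $n$ and $\|q_\beta\|_\beta^2\ge(1-\tau(\beta)^2)\|p\|_\beta^2$. This proves the lemma. ∎

**THEOREM 2.1.** *Let $b$ be nondegenerate.*

(a) *If $u\in R(\tilde T^{k+1})$, and in particular if $R(T)$ is closed, then*

$$\lim_{\beta\to0}\rho_k(\beta)=\min_q\frac{\|q(A)u\|}{\|A^{k+1}u\|}\in(0,1),$$

*where $q$ runs over the monic polynomials of degree $k+1$.*

(b) *If $u\in R(\tilde T^k)$ and $u\notin R(\tilde T^{k+1})$, then $\lim_{\beta\to0}\rho_k(\beta)=1$.*

*Proof.* In case (a), the Gram matrix of $1,y,\dots,y^n$ in $L^2(w_\beta^2\mu)$ converges to their Gram matrix in $L^2(\mu)$, which is positive definite. Hence the limit exists, has the stated value, and is positive. It is less than one because $y^n$ is not orthogonal to $1$. Part (b) is Lemma 2.3 with $l=n$. ∎

## 3. Operators with Arbitrary Range

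If $\rho(\beta)$ is small, the spectral measure of Richardson's error must lie mostly near the zeros of $q_\beta$. For rough data this measure moves to infinity as $\beta\to0$. The next lemma selects moments at which it is divided between two scales, so that two zeros are needed to cover it. Put

$$\delta=64^{-n}/(24n).$$

**LEMMA 3.1.** *Suppose $u\notin R(\tilde T^n)$ and $\limsup_{\beta\to0}\rho(\beta)<2^{-n}\delta^{1/2}$. Then there are numbers $t_j\downarrow0$ and $c_j>0$, with $c_{j+1}\ge8c_j$, such that the following hold for*

$$I_j=[c_j,2c_j),\qquad J_j=[c_j/2,4c_j),\qquad m_j=\mu(I_j)^{1/2}.$$

(i) *The polynomial $q_{t_j}$ has a zero in $J_j$ and a zero in $J_{j+1}$.*

(ii) *$0<m_j\le\delta^{-1/2}m_i$ whenever $i<j$.*

(iii) $\displaystyle\Big(\int_{(0,c_j)}q_{t_j}^2\,d\mu\Big)^{1/2}\le\delta^{-1/2}(2c_j)^n\,m_j\,\rho(t_j).$

*Proof.* Consider the probability measures

$$dP_\beta=\|y^n\|_\beta^{-2}\,y^{2n}w_\beta^2\,d\mu .$$

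For each $Y>0$, the quantity $P_\beta[Y,\infty)$ is continuous in $\beta$. It tends to $1$ as $\beta\to0$, because $\|y^n\|_\beta\to\infty$.

A *block* is an interval $[c,2c)$ with $c$ an integer power of $2$. It is *marked* at $\beta$ if $[c/2,4c)$ contains a zero of $q_\beta$. At most $3n$ blocks are marked. On an unmarked block, $|q_\beta(y)|\ge(y/2)^n$. The unmarked blocks therefore have total $P_\beta$-measure at most $4^n\rho(\beta)^2$, which is less than $\delta$ for all $\beta\le t_0$, say. For these $\beta$ we conclude:

(A) Every block of $P_\beta$-measure at least $\delta$ is marked.

(B) If $h$ is a power of $2$ and $P_\beta[h,\infty)\ge\frac12$, then $[h,\infty)$ contains a block of $P_\beta$-measure at least $1/(12n)$.

We construct blocks $I_j$ and numbers $t_j$ inductively so that

$$P_{t_{j-1}}(I_j)\ge\frac1{12n},\qquad P_{t_{j-1}}[2c_j,\infty)<\frac12. \tag{3.1}$$

To obtain $I_1$, apply (B) at $t_0$ with the largest admissible $h$. Given (3.1), choose $t_j<t_{j-1}$ with $P_{t_j}[8c_j,\infty)=\frac12$. Then (B) gives a block $I_{j+1}\subset[8c_j,\infty)$ for which (3.1) holds with $j+1$ in place of $j$. If the $t_j$ were bounded below by some $t>0$, then

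$$\tfrac12\le\|y^n\|_{t_0}^{-2}\int_{[8c_j,\infty)}y^{2n}w_t^2\,d\mu\longrightarrow0 .$$

Hence $t_j\to0$.

The density $g=dP_{t_j}/dP_{t_{j-1}}$ is a constant multiple of

$$\prod_{i=0}^k\Big(\frac{1+\gamma_it_{j-1}y}{1+\gamma_it_jy}\Big)^2 .$$

It is increasing and satisfies $g(8y)\le64^ng(y)$. Thus $\frac12=P_{t_j}(0,8c_j)\le g(8c_j)\le64^ng(c_j)$, and so

$$P_{t_j}(I_j)\ge g(c_j)P_{t_{j-1}}(I_j)\ge\delta. \tag{3.2}$$

By (A), both $I_j$ and $I_{j+1}$ are marked at $t_j$. This is (i).

By (3.2) each $m_j$ is positive. The density of $P_{t_i}$ with respect to $\mu$ is increasing, so for $i<j$,

$$m_j^{-2}\ge m_j^{-2}P_{t_i}(I_j)\ge m_i^{-2}P_{t_i}(I_i)\ge\delta m_i^{-2}.$$

This is (ii).

Finally, $w_{t_j}$ is decreasing. Hence (3.2) gives $\delta^{1/2}\|y^n\|_{t_j}\le(2c_j)^nw_{t_j}(c_j)m_j$, while the left side of (iii) is at most $\rho(t_j)\|y^n\|_{t_j}/w_{t_j}(c_j)$. These two inequalities give (iii). ∎

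Our examples will all have the following form. Let $2\le y_1<y_2<\cdots$ be points of the spectrum of $A$ tending to infinity, and let $m_j>0$ with $\sum m_j^2<\infty$. Choose disjoint open intervals $U_j$ with centers $y_j$ and radii at most $y_{j+n}^{-n}$, and unit vectors $v_j$ in the corresponding spectral subspaces of $A$. Put

$$u=\sum_j m_jv_j,\qquad b=Tu. \tag{3.3}$$

Then $u=T^\dagger b$, the measure $\mu$ gives mass $m_j^2$ to $U_j$, and $b$ is nondegenerate. The letters $C$ and $c$ denote positive constants independent of $j$ and $\beta$.

**LEMMA 3.2.** *Let $b$ be given by* (3.3) *and let $1\le l\le k$. If $j>n$ and $y_j\le1/\beta\le y_{j+1}$, then*

$$\rho(\beta)^2\le C\,\frac{(y_{j+1}y_j\cdots y_{j+2-l})^2}{m_j^2y_j^{2n}}\sum_{i\le j+1-l}m_i^2y_i^{2(n-l)}+\frac{C}{m_{j+1}^2}\sum_{i\ge j+2}m_i^2. \tag{3.4}$$

*Proof.* Integration over $U_j$ and over $U_{j+1}$ gives, respectively,

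$$\|y^n\|_\beta\ge c\,m_jy_j^n,\qquad \|y^n\|_\beta\ge c\,m_{j+1}\beta^{-n}. \tag{3.5}$$

Take $q(y)=y^{n-l}\prod_{i=j+2-l}^{j+1}(y-y_i)$. On $U_i$ we have

* $|q|\le(2y_i)^{n-l}y_{j+1}\cdots y_{j+2-l}$, if $i\le j+1-l$;
* $|q|\le y_{i+n}^{-n}(2y_{j+1})^{n-1}\le2^n$, if $j+2-l\le i\le j+1$;
* $|q|w_\beta\le y^nw_\beta\le C\beta^{-n}$, if $i\ge j+2$.

The contribution of the second group to $\|q\|_\beta^2$ is bounded, and can be absorbed in the bound for the first group, which is at least $m_1^2$. Divide that bound by the square of the first estimate in (3.5), and the contribution of the third group by the square of the second. This gives (3.4). ∎

We can now characterize the operators which admit acceleration.

**THEOREM 3.1.** *There is an accelerable $b\in\mathscr D(T^\dagger)$ if and only if the spectrum of $T^*T$ contains a sequence $\lambda_j$, decreasing strictly to zero, which satisfies* (1.3). *In particular, there are no accelerable data if $k\le2$.*

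*Proof.* Suppose that $b$ is accelerable. By Theorem 2.1, $u\notin R(\tilde T^n)$, so Lemma 3.1 applies. Fix $j>n$. The $n+1$ intervals $J_{j+1},J_j,\dots,J_{j-k}$ are disjoint, so one of them contains no zero of $q_{t_j}$. The first two do contain zeros. Let $l\in\{1,\dots,k\}$ be least such that $J_{j-l}$ contains none.

Let $y\in I_{j-l}$. For each $i$ with $j-l<i\le j+1$, select a zero in $J_i$. Its distance from $y$ is at least $c_i/4$. Each of the other $k-l$ zeros has distance at least $c_{j-l}/2$ from $y$. Therefore

$$|q_{t_j}(y)|\ge4^{-n}c_{j+1}\cdots c_{j-l+1}\,c_{j-l}^{\,k-l}\ge4^{-n}c_{j+1}c_j\cdots c_{j-k+1}.$$

Integrating over $I_{j-l}$ and using (iii) and then (ii), we obtain

$$\frac{c_{j+1}c_j\cdots c_{j-k+1}}{c_j^{\,k+1}}\le\frac{8^n}{\delta}\rho(t_j)\longrightarrow0 .$$

Each $I_j$ contains a point of the spectrum of $A$. The reciprocals of these points satisfy (1.3).

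Conversely, assume (1.3) and put $y_j=1/\lambda_j$. We may suppose $y_1\ge2$. Then

$$\theta_j:=y_{j+1}y_j\cdots y_{j-k+1}/y_j^{\,k+1}\longrightarrow0 .$$

If $k=1$ this is impossible, since $\theta_j>1$. If $k=2$, then $\theta_j$ is the quotient of $y_{j+1}/y_j$ by $y_j/y_{j-1}$. It would follow that $y_{j+1}/y_j\to0$, which is also impossible. This proves the last assertion of the theorem.

Now let $k\ge3$ and $h=k-1$. Since $\theta_j\ge(y_{j-h}/y_j)^h$, we have $y_{j-h}/y_j\to0$. Choose a nondecreasing sequence $g_j\ge2$ tending to infinity so slowly that

$$g_j^{2h}\,(\theta_j+y_{j-h}/y_j)\longrightarrow0 .$$

Put $m_1=1$ and $m_{j+1}=m_j/g_j$, and define $b$ by (3.3). Then $m_{j-h}y_{j-h}=o(m_jy_j)$. Summing separately over the residue classes modulo $h$, we find for large $j$ that

$$\sum_{i\le j-h}m_i^2y_i^2\le C\sum_{j-2h<i\le j-h}m_i^2y_i^2\le C\,m_{j-2h}^2\,y_{j-h}^2\le C\,g_j^{4h}m_j^2\,y_{j-h}^2 .$$

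Lemma 3.2 with $l=k$ now gives

$$\rho(\beta)\le C\big(g_j^{2h}\theta_j+1/g_{j+1}\big),\qquad y_j\le1/\beta\le y_{j+1}.$$

Thus $b$ is accelerable. ∎

The next two theorems determine how much smoothness prevents acceleration. Put $\varepsilon_k=4^{-n-1}\delta^{1/2}$. This number depends only on $k$, and we have not tried to optimize it.

**THEOREM 3.2.** *Let $b$ be nondegenerate. Suppose that $k\le2$, or that $k\ge3$ and $u\in R(\tilde T^{k-2})$. Then $b$ is not accelerable. If in addition $u\notin R(\tilde T^{k+1})$, then*

$$\limsup_{\beta\to0}\rho_k(\beta)\ge\varepsilon_k .$$

*Proof.* By Theorem 2.1(a) it suffices to prove the last assertion. Suppose it fails. Then Lemma 3.1 applies, and $\rho(t_j)<\varepsilon_k$ for large $j$. The hypothesis gives

$$m_jc_j^{\,k-2}\to0. \tag{3.6}$$

By (i) we may write $q_{t_j}(y)=(y-z)(y-z')p(y)$, where $z\in J_j$, $z'\in J_{j+1}$, and $p$ is monic of degree $k-1$ with positive zeros. We claim that for large $j$,

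$$\Big(\int_{(0,2c_{j-1})}p^2d\mu\Big)^{1/2}\ge m_{j-1}(c_{j-1}/2)^{k-1}. \tag{3.7}$$

If no zero of $p$ exceeds $c_{j-1}/2$, this follows by integrating over $I_{j-1}$. Otherwise the sum of the zeros exceeds $c_{j-1}/2$, and hence so does $[p]$. Once $2c_{j-1}\ge Y_0$, the left side of (3.7) is then at least $c_{j-1}/(2K)$ by (2.2). The right side is $o(c_{j-1})$ by (3.6). This proves the claim.

On $(0,2c_{j-1})$ we have $|(y-z)(y-z')|\ge c_jc_{j+1}/16$. Hence (iii) and (3.7) give

$$2^{-k-3}c_jc_{j+1}\,m_{j-1}c_{j-1}^{\,k-1}\le\delta^{-1/2}2^nc_j^{\,k+1}m_j\,\rho(t_j).$$

In terms of the positive numbers $L_j=m_jc_j^{\,k-1}/c_{j+1}$, this reads

$$\varepsilon_kL_{j-1}\le\rho(t_j)L_j .$$

So $L_j$ is eventually increasing. But $L_j\le m_jc_j^{\,k-2}\to0$, a contradiction. ∎

**THEOREM 3.3.** *Let $k\ge3$ and $0\le\nu<k-2$. Suppose that the spectrum of $T^*T$ contains a sequence of positive numbers $\lambda_j\downarrow0$ with $\log\lambda_{j+1}/\log\lambda_j\to1$. Then there are $\eta>0$ and a nondegenerate $b$ such that $u\in R(\tilde T^\nu)$ and $\rho_k(\beta)=O(\beta^\eta)$.*

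*Proof.* Fix $s\in(\nu,k-2)$, and choose $\tau>1$ so near to $1$ that

$$\tau+\tau^{-1}-2<(k-2-s)(1-\tau^{-2}). \tag{3.8}$$

This is possible because the left side vanishes to second order at $\tau=1$. Let $y_j$ be the least of the numbers $1/\lambda_i$ which exceed $\exp(\tau^j)$. Then $\log y_j\sim\tau^j$. After discarding finitely many terms, define $b$ by (3.3) with $m_j=y_j^{-s}$. Then $u\in R(\tilde T^\nu)$.

Apply Lemma 3.2 with $l=3$. Since $y_{j+1}/y_j\to\infty$, each sum in (3.4) is at most a constant times its largest term. Hence, for $y_j\le1/\beta\le y_{j+1}$,

$$\rho(\beta)\le C\Big(\frac{y_{j-2}}{y_j}\Big)^{k-2-s}\frac{y_{j+1}y_{j-1}}{y_j^2}+C\Big(\frac{y_{j+1}}{y_{j+2}}\Big)^{s}. \tag{3.9}$$

By (3.8), both terms are $O(y_{j+1}^{-\eta})$ for some $\eta>0$. As $y_{j+1}^{-1}\le\beta$, the theorem follows. ∎

The spectral hypothesis holds, for example, for compact operators whose singular values behave like $j^{-p}$ or $\exp(-cj^p)$, with $c,p>0$.

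For a single extrapolation, a different argument gives a much larger constant than Theorem 3.2.

**THEOREM 3.4.** *Let $k=1$ and $1<\gamma_0/\gamma_1\le13$. If $u\notin R(\tilde T^2)$, then*

$$\limsup_{\beta\to0}\rho_1(\beta)\ge\sqrt3/2 .$$

*No larger constant is valid for all these ratios $\gamma_0/\gamma_1$.*

*Proof.* By Theorem 2.1(b) we may assume $y\notin L^2(\mu)$. Put

$$\xi=(\beta_0\beta_1)^{1/2}y,\qquad \kappa=\frac{\gamma_0+\gamma_1}{2(\gamma_0\gamma_1)^{1/2}}\in(1,2),\qquad N=1/w_\beta=1+2\kappa\xi+\xi^2 .$$

Let $G(\beta)=\int\xi^2N^{-1}d\mu$, and let $E$ denote the mean with respect to the probability measure $G^{-1}\xi^2N^{-1}d\mu$. Put $f_j=\xi^j/N$ and $F_j=Ef_j$ for $j=0,1,2$, and let $g=(F_0F_2)^{1/2}$. Since $F_0+2\kappa F_1+F_2=1$, we have $g+\kappa F_1\le\frac12$. Lemma 2.3 with $l=1$ gives

$$\rho_1(\beta)^2\sim\min_a\frac{\|y^2-ay\|_\beta^2}{\|y^2\|_\beta^2}=1-\frac{F_1^2}{g^2}. \tag{3.10}$$

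Let $Z=f_0-f_2$ and $z=EZ\in(-1,1)$, and let a prime denote $\beta\,d/d\beta$. Direct calculation gives $(\log(\xi^2/N))'=1+Z$ and

$$Z'=-2\kappa f_1+4(\kappa^2-1)f_1^2,\qquad Z^2=1-4\kappa f_1+4(\kappa^2-1)f_1^2 .$$

All these functions are bounded, so we may differentiate under the integral sign. Thus $G'/G=1+z$ and $z'=EZ^2-z^2+EZ'$. Since $f_1\le1/(2+2\kappa)$, it follows that

$$z'=1-z^2-6\kappa F_1+8(\kappa^2-1)Ef_1^2\le1-z^2-2(\kappa+2)F_1. \tag{3.11}$$

Suppose $\limsup\rho_1<\sqrt3/2$. By (3.10) there is a $\theta\in[\kappa,2)$ such that $g\le\theta F_1$ for small $\beta$. From $z^2=(1-2\kappa F_1)^2-4g^2$ we get

$$1-z^2=4\kappa F_1+4(g-\kappa F_1)(g+\kappa F_1)\le2(\kappa+\theta)F_1 .$$

Together with (3.11) this gives $z'\le-\epsilon(1-z^2)$, where $\epsilon=(2-\theta)/(\kappa+\theta)>0$. Integrating, we find $1-z=O(\beta^{2\epsilon})$. Since $(\log(G/\beta^2))'=z-1$, the quotient $G/\beta^2$ stays bounded as $\beta\to0$. By monotone convergence $y\in L^2(\mu)$, a contradiction.

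For the last assertion, let $T$ be multiplication by $x^{1/2}$ in $L^2(0,1)$ and let $u=1$. Then $d\mu=y^{-2}dy$ on $(1,\infty)$, and (3.10) gives

$$\lim_{\beta\to0}\rho_1(\beta)^2=1-\frac{B_1^2}{B_0B_2},\qquad B_j=\int_0^\infty\frac{\xi^j\,d\xi}{(1+2\kappa\xi+\xi^2)^2}. \tag{3.12}$$

As $\kappa\to1$ we have $(B_0,B_1,B_2)\to(\frac13,\frac16,\frac13)$, so this limit tends to $\frac34$. ∎

## 4. Rates of Convergence

We now ask what smoothness can be inferred from a rate of convergence of $d_k$. Put $M(Y)=\mu[Y,\infty)^{1/2}$. By (2.3), $e(\beta)^2$ lies between positive constant multiples of

$$\int\min(1,\beta y)^{2n}d\mu=2n\int_0^1t^{2n-1}M(t/\beta)^2\,dt .$$

Hence for $0<s<n$,

$$e(\beta)=O(\beta^s)\ \text{ as }\beta\to0\quad\Longleftrightarrow\quad M(Y)=O(Y^{-s})\ \text{ as }Y\to\infty, \tag{4.1}$$

and the same holds with $o$ in place of $O$. Either condition implies $u\in R(\tilde T^\nu)$ for $0\le\nu<s$. This is the familiar form of converse theorem, due to Neubauer [12] for Tikhonov's method. For the best weights it survives only for exponents $s\ge k$.

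**THEOREM 4.1.** *Let $b$ be nondegenerate and suppose $d_k(\beta)=O(\beta^\alpha)$, where $\alpha>0$. Then $\alpha\le k+1$, and:*

(a) *if $\alpha\ge k$, then $e_k(\beta)=O(\beta^\alpha)$;*

(b) *if $\alpha<k$, then $e_k(\beta)=o(\beta^s)$, where $s=\alpha/(k+1-\alpha)$.*

*Proof.* By (2.3), $\|q_\beta\|_\beta=O(\beta^{\alpha-n})$. Since $[q_\beta]\ge1$, (2.2) gives $\alpha\le n$. If $\alpha=n$, Lemma 2.2 yields a monic polynomial of degree $n$ in $L^2(\mu)$. Then $y^n\in L^2(\mu)$ and $e(\beta)=O(\beta^n)$.

Let $\alpha<n$, and let $S_\beta$ be the sum of the zeros of $q_\beta$, so that $-S_\beta$ is the coefficient of $y^k$. By (2.2), $S_\beta=O(\beta^{\alpha-n})$. For $y\ge\max(2S_\beta,1/\beta)$ we have $q_\beta(y)\ge(y/2)^n$ and $\beta_iy/(1+\beta_iy)\ge\gamma_i/2$. Therefore, for small $\beta$,

$$M(Y)\le\frac{4^n\,d(\beta)}{\gamma_0\cdots\gamma_k}\le C\beta^\alpha\qquad\text{whenever }Y\ge\max(2S_\beta,1/\beta). \tag{4.2}$$

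If $\alpha\ge k$, then $S_\beta=O(1/\beta)$. We may take $Y$ to be a fixed multiple of $1/\beta$, and (a) follows from (4.1).

Let $\alpha<k$, so that $s<k$. If $y^k\in L^2(\mu)$, then $M(Y)=O(Y^{-k})$ and (b) follows. Otherwise apply Lemma 2.2 to the polynomials $\beta^{n-\alpha}q_\beta$. Every limit point has degree less than $k$, so $S_\beta=o(\beta^{\alpha-n})$. Also $1/\beta=o(\beta^{\alpha-n})$. Thus, for any $\epsilon>0$, the choice $Y=\epsilon\beta^{\alpha-n}$ is admissible in (4.2) when $\beta$ is small. It gives $M(Y)\le C\epsilon^sY^{-s}$ for large $Y$, with $C$ independent of $\epsilon$. This proves (b). ∎

Part (b) cannot be improved for any operator with nonclosed range.

**THEOREM 4.2.** *Suppose that $R(T)$ is not closed. Let $0<\alpha<k$ and $s=\alpha/(k+1-\alpha)$, and let $\varphi$ be a positive function with $\varphi(\beta)=o(\beta^s)$. Then there is a nondegenerate $b$ such that*

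$$d_k(\beta)=O(\beta^\alpha),\qquad \limsup_{\beta\to0}\frac{e_k(\beta)}{\varphi(\beta)}=\infty .$$

*Proof.* The spectrum of $A$ is unbounded. Put $y_0=1$, and choose points $y_j\ge2y_{j-1}$ of this spectrum successively, so large that the numbers $m_j=(y_{j-1}^ky_j)^{-s}$ satisfy

$$m_j\ge j\,\varphi(1/y_j)\quad(j\ge1),\qquad m_j\le m_{j-1}/2\quad(j\ge2).$$

Define $b$ by (3.3). Integration over $U_j$ gives $e(1/y_j)\ge c\,m_j$, which proves the second assertion.

For the first, take $q(y)=y^k(y-y_j)$. On $U_i$ we have $|q|\le2^ky_{j-1}^ky_j$ if $i\le j$, and $|q|w_\beta\le C\beta^{-n}$ if $i>j$. Consequently, for all $j$ and $\beta$,

$$d(\beta)\le C\big(\beta^ny_{j-1}^ky_j+m_{j+1}\big).$$

Put $t_j=m_j^{1/\alpha}$, so that $t_j\downarrow0$ and $y_{j-1}^ky_j=t_j^{\alpha-n}$. For $t_{j+1}\le\beta\le t_j$, each term in the parentheses is at most $\beta^\alpha$. ∎

Given $0\le\nu<k$, choose $\alpha<k$ so that $s>\nu$, and take $\varphi(\beta)=\beta^\alpha$. The resulting $u$ lies in $R(\tilde T^\nu)$ and has $\liminf\rho_k=0$. Hence the exponent $k$ in Theorem 2.1(b) cannot be lowered. It also follows that the upper limit in Theorems 3.2 and 3.4 cannot be replaced by the lower limit.

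## 5. Unbounded Operators

The results of Sections 2–4 hold for a closed, densely defined $T$, with

$$u(\beta)=T^*(TT^*+\beta I)^{-1}b .$$

Indeed, $b-Tu\in N(T^*)$, and the polar decomposition of $T$ gives

$$T^*(TT^*+\beta I)^{-1}Tu=T^*T(T^*T+\beta I)^{-1}u .$$

Thus (2.1) remains true, and $A$ is again bounded exactly when $R(T)$ is closed. The support of $\mu$ may now approach zero, but our proofs allowed any finite measure on $(0,\infty)$. Finally, the vectors $u$ in (3.3) belong to the spectral subspace of $\tilde T$ for $(0,1]$. They therefore lie in $\mathscr D(T)$, so $b=Tu$ is defined.

## 6. Illustrations

We use the parameters $\gamma_i=2^{-i}$ of [6].

*One extrapolation.* For $k=1$, evaluation of the integrals in (3.12) gives

$$\lim_{\beta\to0}\rho_1(\beta)=\Big[1-2\Big(\frac{3\log2-2}{3-4\log2}\Big)^2\Big]^{1/2}=0.8694\ldots$$

For these parameters the best constant in Theorem 3.4 therefore lies between $0.8660$ and $0.8695$. In particular, if $u\notin R(\tilde T^2)$, no choice of weights reduces the error of $2u(\beta/2)-u(\beta)$ by 14 percent for all small $\beta$.

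*The backward heat equation.* Let $T$ act in $L^2(0,\pi)$ by $T\sin jx=e^{-j^2/2}\sin jx$, and let

$$u=\sum_{j\ge1}e^{-2j^2/3}\sin jx,\qquad b=Tu .$$

By Theorem 3.1, neither $\rho_1$ nor $\rho_2$ tends to zero. Up to a constant factor, $u$ has the form (3.3) with $y_j=e^{j^2}$ and $m_j=y_j^{-2/3}$. The derivation of (3.9) used only $0<s<k-2$ and $y_{j+1}/y_j\to\infty$, so it applies with $k=3$ and $s=2/3$. It gives

$$\rho_3(\beta)=O\Big(\exp\big(-\tfrac43\sqrt{\log(1/\beta)}\,\big)\Big).$$

*Sparse spectra.* Let $k=3$ and $\tau>1$, and let $T$ be compact with the positive eigenvalues of $T^*T$ equal to $\exp(-\tau^j)$, $j\ge1$. Then accelerable data exist if and only if

$$\tau<1+\sqrt2 .$$

To see this, write $\ell_j=-\log\lambda_j$ for a subsequence of the eigenvalues. Condition (1.3) becomes

$$\ell_{j+1}-3\ell_j+\ell_{j-1}+\ell_{j-2}\to-\infty .$$

For consecutive eigenvalues the left side equals $\ell_{j-2}(\tau-1)(\tau^2-2\tau-1)$, which tends to $-\infty$ exactly when $\tau<1+\sqrt2$. If $\tau\ge1+\sqrt2$, no other subsequence can succeed. The condition forces $\ell_{j+1}<3\ell_j$ for large $j$, and since $\tau^2>3$, the subsequence would eventually consist of consecutive eigenvalues.
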